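# The Price of Total Variation Guarantees in Discounted Distributional Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many offline samples are needed to learn the distribution of a discounted return in total variation (TV) distance, given a Bellman complete class of $N$ conditional distributions. Wu, Uehara, and Sun (2023) showed that logarithmic dependence on $N$ suffices for TV distance in finite-horizon problems and for Wasserstein distance in discounted ones. We show that no algorithm achieves this for TV distance in discounted problems.

Under their completeness assumption and a bounded density ratio, the minimax sample complexity at a fixed discount factor $\gamma$ is $\gamma^{-N/2}$, up to a factor of $\log N$. If completeness holds at every state rather than almost every state, it is $\gamma^{-\sqrt N}$, up to a polynomial in $N$. Both exponents arise already for deterministic MDPs with on-policy data. When the data cover every time step, the sample complexity is $\widetilde\Theta(N^2)$, and it remains $\Omega(N^{1/3})$ under the stronger form of completeness. The proofs treat a complete class as a finite automaton.

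## 1. Introduction

Distributional offline policy evaluation (OPE) estimates the law of a policy's return from logged transitions. A TV guarantee is especially useful because it controls the probability of every event, such as the event that any cost is ever incurred.

Wu et al. (2023) introduced Fitted Likelihood Estimation (FLE) for this task. They prove a TV guarantee in finite-horizon MDPs. In discounted MDPs they switch to Wasserstein distance, noting that the Bellman operator does not contract in TV. This does not settle whether the switch is necessary. On a finite complete class, exact Bellman iteration reaches its fixed point in finitely many steps, so it converges in every metric.

We show that the switch is necessary and determine the cost of avoiding it. The table gives the minimax sample complexity in TV, in units of $C/\epsilon^2$, where $C$ is the coverage constant and $\epsilon$ the accuracy. Constants may depend on $\gamma$.

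| | Completeness almost everywhere | Pointwise completeness |
|---|---|---|
| Discounted coverage | $\gamma^{-N/2}$, up to $\log N$ | $\gamma^{-\sqrt N}$, up to $N^2\log N$ |
| Stepwise coverage | $N^2$, up to $\log N$ | between $N^{1/3}$ and $N^2\log N$ |

In all four settings, FLE needs only $\widetilde O(\log N)$ in the same units for 1-Wasserstein distance. The separation in the first row is thus doubly exponential.

The difficulty in proving a lower bound is that one class must be closed under the Bellman operators of *all* the MDPs that the learner could confuse. For example, hiding a bit at the end of a chain of length $L$ requires $2^L$ functions, because the class must record every order in which the two operators can be applied. We regard the class as an automaton that reads a sequence of operators, and ask how few states it needs to delay its response for $L$ steps. The answer is about $2L$ under almost-everywhere completeness and $L^2+O(L)$ under pointwise completeness. These counts give the two exponents.

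### 1.1 Related Works

**Distributional RL.** Bellemare et al. (2017) established contraction in Wasserstein distance and noted its failure in TV. Hong et al. (2025) and Kuang et al. (2026) extend fitted distributional evaluation to other losses, with guarantees in Wasserstein-type metrics. Zhang et al. (2023) obtain discounted TV guarantees for tabular MDPs whose reward densities have bounded Sobolev norm. To our knowledge, no earlier work determines the cost of a TV guarantee under completeness and coverage alone.

**Lower bounds for offline RL.** The hardness results of Wang et al. (2021) and Foster et al. (2022) concern classes that are realizable but not complete. With completeness and coverage, logarithmic dependence on the class size suffices for expected returns (Chen and Jiang, 2019). Xi and Xie (2026) prove a quadratic lower bound in the effective horizon for a complete class of two functions, by hiding informative states among noisy ones. Our Lemma A.3 adapts that idea and the planted subsets of Foster et al. We use it for the factor $C/\epsilon^2$ and for the second row of the table. The exponential bounds do not depend on it.

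**Definite automata.** Perles et al. (1963) studied automata whose state depends only on a bounded window of recent input. Our proof of Lemma 4.4(c) starts from their chain of equivalence relations.

## 2. Preliminaries

**Notations.** We write $d_{tv}$ for TV distance, $d_{w,p}$ for $p$-Wasserstein distance, and $[K]=\{1,\dots,K\}$. The symbol $\lesssim$ hides absolute constants only.

### 2.1 Discounted Infinite-Horizon MDPs

An MDP $(\mathcal X,\mathcal A,r,P,\gamma,\mu)$ has random rewards in $[0,1]^d$, discount factor $\gamma\in(0,1)$, and initial distribution $\mu$. Under a policy $\pi$, the return $z=\sum_{h\ge1}\gamma^{h-1}r_h$ has law $Z^\pi$, and the state-action pair at step $h$ has law $d^\pi_h$. We set $d^\pi=(1-\gamma)\sum_{h\ge1}\gamma^{h-1}d_h^\pi$.

For a conditional distribution $f$ on $[0,(1-\gamma)^{-1}]^d$, the backup $[\mathcal Tf](x,a)$ is the law of $r+\gamma y$. Here $r\sim r(x,a)$, $x'\sim P(x,a)$, $a'\sim\pi(x')$, and $y\sim f(x',a')$. We write $\bar f=\mathbb E_{x,a\sim d_1^\pi}f(x,a)$.

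### 2.2 Offline Policy Evaluation Setup

The learner knows $\gamma,\mu,\pi$ and a finite class $\mathcal F$ of conditional distributions. It receives $n$ i.i.d. tuples $(x_i,a_i,r_i,x_i')$ with $(x_i,a_i)\sim\rho$. We put
$$\|f-g\|_\rho^2=\mathbb E_{x,a\sim\rho}\,d_{tv}^2\big(f(x,a),g(x,a)\big).$$

Given a set of assumptions, $n^\star$ is the least $n$ for which some estimator has TV error at most $\epsilon$, with probability at least $4/5$, on every instance that satisfies them and has $|\mathcal F|\le N$.

### 2.3 Automata

An *automaton* is a finite set $Q$ with two maps $q\mapsto q0$ and $q\mapsto q1$. Binary words act from left to right. The automaton is *definite* if every sufficiently long word acts as a constant map.

For $L\ge1$, an *$L$-delay* is an automaton with an output $v:Q\to\{-1,1\}$ such that:

1. for some $D$ and states $q_0,q_1$, we have $qb^D=q_b$ for all $q\in Q$ and $b\in\{0,1\}$;
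2. $v(q_0)=-1$ and $v(q_1)=1$;
3. $v(qu)=v(qu')$ for all $q$ and all words with $|u|=|u'|\le L$.

## 3. Two Variants of Fitted Likelihood Estimation

Both estimators apply the update of Wu et al. to every $f\in\mathcal F$, using the whole dataset. Draw $a_i'\sim\pi(x_i')$ and $y_i^f\sim f(x_i',a_i')$, and define
$$\Lambda_f(g)=\sum_{i=1}^n\log g(r_i+\gamma y_i^f\mid x_i,a_i),\qquad \hat\tau f\in\arg\max_{g\in\mathcal F}\Lambda_f(g).$$
Densities are taken with respect to $\sum_{g\in\mathcal F}g(x,a)$.

**Algorithm 1 (Voting FLE).**

1. Set $L=\lfloor|\mathcal F|/2\rfloor$ and form one candidate $\overline{\hat\tau^Lf}$ for each $f\in\mathcal F$.
2. Return the candidate that centers the smallest TV ball containing a strict majority of the candidates, counted with multiplicity.

Call a map $\sigma:\mathcal F\to\mathcal F$ *feasible* if it is the restriction of the Bellman operator of $\pi$ in some MDP with the given spaces and discount factor. A feasible map contracts $\sup_{x,a}d_{w,1}$ by the factor $\gamma$ (Bellemare et al., 2017), so it has a unique fixed point.

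**Algorithm 2 (Constrained FLE).**

1. Choose a feasible $\sigma$ minimizing $\max_f[\Lambda_f(\hat\tau f)-\Lambda_f(\sigma f)]$.
2. Return $\bar g$, where $g$ is the fixed point of $\sigma$.

We make no claim that Algorithm 2 is computationally efficient.

## 4. Theoretical Analysis

We state the assumptions and upper bounds first, followed by the lower bounds. Proofs are in Appendix B.

**Assumption 4.1 (Bellman completeness).** For each $f\in\mathcal F$ there is $\tau f\in\mathcal F$ that equals $\mathcal Tf$, either (i) $\rho$-almost everywhere, or (ii) pointwise.

Version (i) is Assumption 4.12 of Wu et al. Version (ii) is used, for example, by Hong et al. (2025).

**Assumption 4.2 (Coverage).** Either (i) $d^\pi\le C\rho$ (discounted coverage), or (ii) $d_h^\pi\le C\rho$ for all $h$ (stepwise coverage).

Both imply the coverage condition of Wu et al. (their Assumption 4.10), so our lower bounds hold in their setting.

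### 4.1 Upper Bounds

**Theorem 4.3.** Suppose $|\mathcal F|\le N$ and $d_h^\pi\le C_h\rho$ with $C_h<\infty$ for all $h$. Let
$$\zeta=2\sqrt{\log(N^2/\delta)/n},\qquad \eta_L=\zeta\sum_{h=1}^L\sqrt{C_h}.$$
With probability at least $1-\delta$:

(a) under Assumption 4.1(i), Algorithm 1 has TV error at most $3\eta_{\lfloor N/2\rfloor}$;

(b) under Assumption 4.1(ii), Algorithm 2 has TV error at most $N\eta_{\lceil\sqrt N\rceil}$.

These have the form of finite-horizon bounds with horizons $N/2$ and $\sqrt N$. We next show that neither horizon can be shortened by more than an additive constant.

### 4.2 Discounted Coverage

**Lemma 4.4.** For every $L\ge1$:

(a) there is an $L$-delay with $2L+2$ states;

(b) there is a definite $L$-delay with at most $(L+4)^2$ states;

(c) every definite $L$-delay has at least $L(L+1)$ states.

Part (c) is the main step in Theorem 4.3(b). Parts (a) and (b) give hard instances. For $N\ge25$, define
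$$L_N=\begin{cases}\lfloor N/2\rfloor-1&\text{under Assumption 4.1(i)},\\ \lfloor\sqrt N\rfloor-4&\text{under Assumption 4.1(ii)}.\end{cases}$$

**Theorem 4.5.** Fix $\gamma\in(0,1)$, $N\ge25$, and either version of Assumption 4.1. There are two deterministic single-action MDPs, with on-policy data $\rho=d^\pi$, that share a complete class of size at most $N$ and have the following property. If $n\le\gamma^{-L_N}/2$, every estimator has TV error at least $1/2$, with probability at least $1/4$, on one of them.

The next theorem also captures the dependence on $C$ and $\epsilon$.

**Theorem 4.6.** Assume discounted coverage, with $N\ge25$, $C\ge8$, and $\epsilon\le1/32$. Under Assumption 4.1(i),
$$\frac{C\gamma^{1-\lfloor N/2\rfloor}}{\epsilon^2}\lesssim n^\star\lesssim\frac{C\gamma^{1-\lfloor N/2\rfloor}}{\epsilon^2}\cdot\frac{\log N}{(1-\gamma)^3}.$$
Under Assumption 4.1(ii),
$$\frac{C\gamma^{4-\lfloor\sqrt N\rfloor}}{\epsilon^2}\lesssim n^\star\lesssim\frac{C\gamma^{-\sqrt N}}{\epsilon^2}\cdot\frac{N^2\log N}{(1-\gamma)^3}.$$

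**Remark 4.7 (Bounded densities).** For $\gamma=1/2$, the lower bounds of Theorem 4.6 persist when every distribution in the class has a Lebesgue density bounded by one. See Appendix B.4.

**Remark 4.8 (Wasserstein coverage).** Assumption 4.10 of Wu et al. only bounds the ratio between the averages of $d_{w,p}^{2p}(f,\mathcal Tf')$ under $d^\pi$ and under $\rho$. With that condition alone, $n^\star=\infty$ for $\epsilon<1/2$, even when $N=2$.

Indeed, in MDP $b\in\{0,1\}$, let the initial state pay $b\beta$, and let $\rho$ be concentrated on a second state that pays $\mathrm{Ber}(b\beta^p)$. Both move to a zero-reward sink. The two true conditional return distributions form a complete class. Their Wasserstein distance is $\beta$ at both states, so the condition holds with $C=1$. The returns are at TV distance one, but distinguishing the MDPs takes $\Omega(\beta^{-p})$ samples, and $\beta$ can be arbitrarily small.

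### 4.3 Stepwise Coverage

Discounted coverage allows late time steps to be sampled rarely. Removing this possibility still does not give logarithmic dependence on $N$.

**Theorem 4.9.** Assume stepwise coverage, with $C\ge168$, $\epsilon\le1/320$, and $N$ larger than an absolute constant. For every $\gamma\in(0,1)$, under Assumption 4.1(i),
$$\frac{CN^2}{\epsilon^2}\lesssim n^\star\lesssim\frac{CN^2\log N}{\epsilon^2}.$$
Under Assumption 4.1(ii), the same upper bound holds and $n^\star\gtrsim CN^{1/3}/\epsilon^2$.

**Remark 4.10 (A single probability).** The lower bounds in Theorems 4.5, 4.6, and 4.9 use finite MDPs with known binary rewards. They hold for estimating the single number $\Pr(z>0)$, and hence for Kolmogorov distance. Those in Theorems 4.6 and 4.9 hold even if the learner knows $\rho$.

## 5. Discussion and Future Work

Discounting shortens the horizon for Wasserstein estimation. For TV estimation under completeness, the horizon is set by the cardinality of the class. Our hard instances place the difference between return laws at a very fine scale, as the Wasserstein guarantee of Wu et al. forces them to do. A TV guarantee logarithmic in $N$ therefore needs a further assumption, such as smoothness.

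We have not determined the polynomial exponent under pointwise completeness and stepwise coverage, which lies between $1/3$ and $2$. Nor have we optimized the polynomial factors in the upper bounds of Theorem 4.6.

## A. Supporting Lemmas

### A.1 Maximum Likelihood Estimation and Error Propagation

The first lemma is the standard likelihood-ratio bound. The second follows the proof of Theorem 4.2 of Wu et al.

**Lemma A.1.** With probability at least $1-\delta$, we have $\|\hat\tau f-\mathcal Tf\|_\rho\le\zeta$ for all $f\in\mathcal F$. Under Assumption 4.1(ii), the map $\sigma$ of Algorithm 2 satisfies the same bound on this event.

*Proof.* Densities $g,g'$ satisfy $\int\sqrt{gg'}\le1-d_{tv}^2(g,g')/2$. Hence
$$\mathbb E\exp\big(\tfrac12[\Lambda_f(g)-\Lambda_f(\tau f)]\big)\le\exp\big(-\tfrac n2\|g-\tau f\|_\rho^2\big).$$
Let $\iota=\log(N^2/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
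$$n\|g-\tau f\|_\rho^2\le2\iota+\Lambda_f(\tau f)-\Lambda_f(g)\quad\text{for all }f,g\in\mathcal F.\tag{1}$$
Taking $g=\hat\tau f$ proves the first claim. It also gives $\Lambda_f(\hat\tau f)-\Lambda_f(\tau f)\le2\iota$.

Under Assumption 4.1(ii), $\tau$ is feasible. Therefore $\Lambda_f(\sigma f)\ge\Lambda_f(\hat\tau f)-2\iota\ge\Lambda_f(\tau f)-2\iota$, and (1) gives $\|\sigma f-\tau f\|_\rho^2\le4\iota/n$. ∎

**Lemma A.2.** If $\|g_i-\mathcal Tg_{i-1}\|_\rho\le\xi$ for $i\in[k]$, then
$$d_{tv}\big(\bar g_k,\overline{\mathcal T^kg_0}\big)\le\xi\sum_{h=1}^k\sqrt{C_h}.$$

*Proof.* TV distance is jointly convex and invariant under $y\mapsto r+\gamma y$, so
$$\mathbb E_{d_h^\pi}d_{tv}(\mathcal Tg,\mathcal Tg')\le\mathbb E_{d_{h+1}^\pi}d_{tv}(g,g').$$
Thus $E_h=\mathbb E_{d_h^\pi}d_{tv}(g_{k-h+1},\mathcal T^{k-h+1}g_0)$ satisfies $E_h\le\sqrt{C_h}\,\xi+E_{h+1}$ and $E_{k+1}=0$. By convexity, the distance in the statement is at most $E_1$. ∎

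### A.2 From Automata to MDPs

Fix an automaton $Q$ with states $q_0,q_1$ satisfying $q_bb=q_b$, and fix $\alpha\in(0,1/2]$. A *label* is a function $\psi:Q\to[-\frac1{2\alpha},\frac1{2\alpha}]$. We write $\psi^b(q)=\psi(qb)$.

A *labelled pair* consists of two single-action MDPs $M_0,M_1$ with kernels $P_0,P_1$. They share a finite state space, rewards, and an initial distribution. There is an absorbing zero-reward sink $\bot$, with $\mu(\bot)=0$. Every other state $x$ has an integer *clock* $j_x\ge0$ and a label $\psi_x$, subject to two rules.

- If $j_x\ge1$, the reward is zero, the next state has clock $j_x-1$, and
$$\mathbb E_{x'\sim P_b(x)}\psi_{x'}=\psi_x^b\qquad(b=0,1).\tag{2}$$
- If $j_x=0$, the next state is $\bot$. If $\psi_x$ is constant, the reward is $\mathrm{Ber}(\frac12+\alpha\psi_x)$. Otherwise the reward is zero and we call $x$ *defective*.

The associated class is $\mathcal F=\{f_q:q\in Q\}$, where $f_q(\bot)=\delta_0$ and
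$$f_q(x)=\text{law of }\gamma^{j_x}\,\mathrm{Ber}\big(\tfrac12+\alpha\psi_x(q)\big).$$
By (2), the backup of $f_q$ in $M_b$ equals $f_{qb}$ at every non-defective state.

Also by (2), $\psi_{x_h}(q_b)$ is a martingale in $M_b$ until the clock reaches zero. So if no defective state is reachable in $M_b$,
$$\Pr\nolimits_{M_b}(z>0)=\tfrac12+\alpha\,\mathbb E_{x\sim\mu}\psi_x(q_b).\tag{3}$$

The *plain state* $(\psi,j)$ has label $\psi$ and clock $j$. For $j\ge1$ it moves to $(\psi^b,j-1)$ in $M_b$, so it satisfies (2). Whenever we introduce a plain state, we include its finitely many descendants under both kernels.

A label $\psi$ is *$j$-settled* if $q\mapsto\psi(qu)$ is constant for each word $u$ of length $j$. This property is preserved by linear combinations and by increasing $j$. It implies that $\psi^b$ is $(j-1)$-settled. A pair is *settled* if each $\psi_x$ is $j_x$-settled. A settled pair has no defective states, so its class is pointwise complete.

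**Lemma A.3.** Consider a labelled pair with labels bounded by one in absolute value and $\alpha\le1/16$. Let $\nu$ be a distribution on non-defective states whose support contains every state reachable in $M_0$ or in $M_1$. Define
$$W=\{x:\nu(x)>0,\ P_0(x)\ne P_1(x)\},\qquad\Delta=\big|\Pr\nolimits_{M_1}(z>0)-\Pr\nolimits_{M_0}(z>0)\big|.$$
Suppose $\mu(W)=0$ and $\|\psi_x^1-\psi_x^0\|_\infty\le\kappa$ on $W$, where $0<\kappa\le2$. If
$$256\,n\alpha^2\kappa^2\nu(W)\le1,$$
then there is a family of instances sharing $\mathcal X$, $\mu$, $\rho$, the rewards, and a class of size at most $|Q|$, such that:

(a) each satisfies Assumption 4.1(i), and also 4.1(ii) if the pair is settled;

(b) for either form of coverage, each has a constant at most four times the larger of the constants of $M_0,M_1$ relative to $\nu$;

(c) every estimator of $\Pr(z>0)$ errs by at least $\Delta/2$, with probability at least $1/4$, on some instance.

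*Proof.* **Construction.** Put $\theta=4\alpha\kappa\le1/2$ and $s=2b-1$. For $x\in W$, write $\psi_x^b=A+sB$, where $A=(\psi_x^0+\psi_x^1)/2$ and $\|B\|_\infty\le\kappa/2$. Add the plain states
$$x^\pm=(A\pm2B/\theta,\ j_x-1).$$
Their labels are valid because $1+\frac1{4\alpha}\le\frac1{2\alpha}$. They are $(j_x-1)$-settled if the pair is settled. Let $S_b(x)$ put mass $(1\pm s\theta)/2$ on $x^\pm$. Its mean label is $A+2sB$.

Replace each $x\in W$ by $R=64n^2$ copies with the same label and clock. An instance of type $b$ is specified by declaring a quarter of the copies of each $x$ *live*. Its transitions are as follows.

- Live copies and uncopied states follow $P_b$.
- The other copies of $x$ follow $\frac13P_{1-b}(x)+\frac23S_b(x)$.
- Every transition into a state of $W$ goes to a uniformly random live copy.

Obtain $\rho$ from $\nu$ by dividing the mass of each $x\in W$ equally among all its copies.

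**Completeness and coverage.** Since $\frac13(A-sB)+\frac23(A+2sB)=A+sB$, equation (2) holds at every copy. This proves (a).

A trajectory from $\mu$ follows $M_b$ and visits only live copies, uniformly. This proves (b), and shows that the return law is that of $M_b$.

**Indistinguishability.** Choose the live sets independently and uniformly. First erase the copy indices from the data. The tuples are then i.i.d., the source has law $\nu$, and the kernel at $x\in W$ is
$$\tfrac14P_0(x)+\tfrac14P_1(x)+\tfrac12S_b(x).$$
By convexity, the KL divergence between the two kernels is at most $\frac\theta2\log\frac{1+\theta}{1-\theta}\le2\theta^2$. The erased datasets therefore have KL divergence at most $2n\theta^2\nu(W)\le1/8$. By Pinsker's inequality, their TV distance is at most $1/4$.

The full data can be generated with fixed live sets, followed by an independent uniform permutation of the copies of each state. The probability that some copy occurs twice among the $2n$ observed states is at most $\binom{2n}2\cdot4/R\le1/8$. When none does, the indices are uniform without replacement given the erased data, whatever $b$ is.

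Each full data law is thus within $1/8$ of the image of its erased law under one common random map. The two full laws are at TV distance at most $1/2$. Every test for $b$ then errs with probability at least $1/4$ on some instance, which proves (c). ∎

## B. Missing Proofs in Section 4

### B.1 Proof of Lemma 4.4

**(a)** Arrange $2L+2$ *phases* in a cycle:
$$\mathsf{low},\ \mathsf{up}_0,\dots,\mathsf{up}_{L-1},\ \mathsf{high},\ \mathsf{down}_0,\dots,\mathsf{down}_{L-1}.$$
The up and down phases advance on every letter. The phase $\mathsf{low}$ advances only on 1, and $\mathsf{high}$ only on 0. Let $v=-1$ on $\mathsf{low}$ and the up phases, and $v=1$ elsewhere.

Repeating 0 leads to $\mathsf{low}$, and repeating 1 leads to $\mathsf{high}$. The input matters only at these two phases, and from either one the output cannot change within $L$ letters. So this is an $L$-delay.

**(b)** Keep the phases and output. Also store the length $\ell$ of the current run of ones, capped at $3L+1$. On each letter, first update $\ell$. Then let $\mathsf{low}$ advance exactly when $\ell=3L$, and let $\mathsf{high}$ advance exactly when $\ell\in\{0,L\}$. The other phases always advance. Let $Q$ be the set of states reachable from $q_0=(0,\mathsf{low})$. Condition 3 of a delay holds as in (a).

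In phase $\mathsf{up}_k$, the value of $\ell$ is determined by the position of the last zero among the last $k$ letters, or by its absence. This gives at most $k+1$ values. In phase $\mathsf{down}_k$ there are at most $k+2$, since $\mathsf{down}_0$ has two possible values of $\ell$. Hence
$$|Q|\le\sum_{k=0}^{L-1}(2k+3)+2(3L+2)\le(L+4)^2.$$

To prove definiteness, suppose a zero is read at time 0. Then $\ell\le t$ at time $t$, so the phase cannot leave $\mathsf{low}$ at times $0,\dots,3L-1$. In particular, it is not $\mathsf{up}_0$ at time 0, so any up phases lead to $\mathsf{high}$ by time $L-1$, when $\ell<L$. From $\mathsf{high}$ with $\ell<L$, the value of $\ell$ becomes $0$ or $L$ within $L$ letters. The down phases take $L$ more. Thus, *$3L-1$ letters after any zero, the phase is $\mathsf{low}$*, and $\ell$ is determined by those letters.

Now take a word of length $7L$. If one of its first $4L$ letters is zero, it acts as a constant map. Otherwise it begins with $1^{4L}$. Every state of $Q$ has the form $q_00u$, so after this prefix at least $4L$ ones have followed the last zero. After $3L-1$ of those ones the phase is $\mathsf{low}$, and after $3L$ it is $\mathsf{up}_0$. After $4L$ or more, the state is $q_1=(3L+1,\mathsf{high})$. The word again acts as a constant map. Conditions 1 and 2 follow as well.

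**(c)** Suppose all words of length $D$ act as constant maps. Restrict $Q$ to $\{qu:|u|=D\}$. This set contains $q_0,q_1$ and is closed under both letters. For every $k$, each of its states has the form $q'u'$ with $q'$ in the set and $|u'|=k$. To see this, write $qu=q0^ku$ and split the word after $D$ letters.

Define $q\sim_kq'$ if $qu=q'u$ for all words of length $k$. These equivalence relations become coarser as $k$ grows. Moreover, $q\sim_{k+1}q'$ holds exactly when $q0\sim_kq'0$ and $q1\sim_kq'1$. So once two consecutive relations agree, all later ones agree.

Let $m$ be the first index at which there is a single class. The number of classes strictly decreases until then, so $\sim_{m-k}$ has at least $k+1$ classes for $0\le k\le m$. Also $m>L$, because $v(q_01^L)=v(q_00^L)=-1$ whereas $v(q_11^L)=1$.

Fix any state $c$ and $k\le m$. Write an arbitrary state as $q'u$ with $|u|=k$. Since $c\sim_mq'$, we have $cu\sim_{m-k}q'u$. The set $\{cu:|u|=k\}$ therefore meets every class of $\sim_{m-k}$, and
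$$|\{cu:|u|=k\}|\ge k+1.\tag{4}$$

Let $t>L$ be the first integer with $v(q_01^t)=1$, and take $c=q_01^{t-L}$. If $|u|=k<L$, condition 3 gives
$$v(cu1^i)=-1\quad(0\le i<L-k),\qquad v(cu1^{L-k})=1.$$
So the state $cu$ determines $k$, and the sets in (4) are disjoint for $k=0,\dots,L-1$. Together they contain at least $L(L+1)/2$ states, all with output $-1$. Exchanging the roles of the letters gives equally many states with output $1$. ∎

### B.2 Proof of Theorem 4.3

The bounds increase with $N$, so we may take $N=|\mathcal F|$. We work on the event of Lemma A.1.

**(a)** Lemma A.2 with $\xi=0$ gives $\overline{\tau^kf}=\overline{\mathcal T^kf}$, and this converges weakly to $Z^\pi$. Hence $\bar f=Z^\pi$ for every $f$ on a cycle of $\tau$.

Define the depth of $f$ as the number of applications of $\tau$ needed to reach a cycle, and let $L=\lfloor N/2\rfloor$. Either all functions have depth at most $L$, or each of the depths $0,\dots,L$ occurs. In both cases a strict majority have depth at most $L$. By Lemma A.2, their candidates lie within $\eta_L$ of $Z^\pi$.

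We finish with the selection argument of Nemirovsky and Yudin (1983). Each of these candidates centers a majority ball of radius $2\eta_L$. The selected ball is no larger and must contain one of them. Its center is therefore within $3\eta_L$ of $Z^\pi$.

**(b)** Make $\mathcal F$ an automaton by setting $f0=\mathcal Tf$ and $f1=\sigma f$. Both maps are $\gamma$-contractions of the same finite metric space, so the automaton is definite. Let $q_0,q_1$ be their fixed points. Then $\bar q_0=Z^\pi$, and the algorithm returns $\bar q_1$.

Let $L=\lceil\sqrt N\rceil$. Join $f$ and $g$ by an edge when $d_{tv}(\bar f,\bar g)\le\eta_L$. Put $v=-1$ on the connected component of $q_0$ and $v=1$ elsewhere. For every word with $|u|=k\le L$, Lemmas A.1 and A.2 place $fu$ in the component of $\mathcal T^kf$. This uses coverage only for the true MDP.

If $v(q_1)=1$, we have a definite $L$-delay with $N<L(L+1)$ states, contradicting Lemma 4.4(c). So a path of fewer than $N$ edges joins $q_0$ to $q_1$, which proves the bound. ∎

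### B.3 Proof of Theorem 4.5

Let $L=L_N$. Take the $L$-delay of Lemma 4.4(a) or (b), according to the version of completeness. It has at most $N$ states.

Form the labelled pair whose only initial state is the plain state $(v,J)$. Choose $J>L$ large enough that $0^J$ and $1^J$ act as constant maps. In case (b), choose it so that all words of length $J$ do, which makes the pair settled.

After $k\le J$ transitions, $M_b$ is at
$$x_k^b=\big(q\mapsto v(qb^k),\ J-k\big).$$
The label of $x_J^b$ is constant, so no defective state is reachable. The class is therefore complete in the required sense. By condition 3 of a delay, $x_k^0=x_k^1$ for $k\le L$, and the two kernels agree at these states for $k<L$.

Take $\alpha=1/2$. The rewards are then deterministic, and by (3), $\Pr_{M_b}(z>0)=b$. A sample from $d^\pi$ has depth $k\ge L$ with probability $\gamma^L$. Coupling the depths shows that the two data laws are at TV distance at most $n\gamma^L\le1/2$. Every test therefore errs with probability at least $1/4$ on one of the MDPs. ∎

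### B.4 Proof of Theorem 4.6

Discounted coverage allows $C_h=C\gamma^{1-h}/(1-\gamma)$, so
$$\eta_L\le2\zeta\sqrt C\,\gamma^{-(L-1)/2}(1-\gamma)^{-3/2}.$$
Theorem 4.3 with $\delta=1/5$ gives both upper bounds.

For the lower bounds, use the pair of Appendix B.3 with $\alpha=2\epsilon$ and $\kappa=2$. Let $d^b$ be the discounted occupancy of $M_b$, and set
$$\nu=\frac4C(d^0+d^1)+\Big(1-\frac8C\Big)\delta_\bot.$$
Both MDPs have coverage constant at most $C/4$ relative to $\nu$. The first $L_N$ states of each trajectory lie outside $W$, so $\mu(W)=0$ and $\nu(W)\le8\gamma^{L_N}/C$. Finally, $\Delta=4\epsilon$ by (3). Lemma A.3 yields $n^\star\gtrsim C\gamma^{-L_N}/\epsilon^2$. ∎

For Remark 4.7, take $\gamma=1/2$ and let every state that always paid zero, including the sink, pay a fair coin. Redefine $f_q(x)$ as the law of $\sum_{t\ge0}2^{-t}B_t$ for independent bits $B_t$. All bits are fair except $B_{j_x}$, whose mean is $\frac12+\alpha\psi_x(q)$. At the sink, all bits are fair.

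These laws have densities at most one and are affine in the label, so (2) still gives completeness. The new rewards carry no information about $b$. The proof applies with the event $\{B_J=1\}$, which $z$ determines almost surely, in place of $\{z>0\}$.

### B.5 Proof of Theorem 4.9

The upper bound is Theorem 4.3(a) with $C_h=C$. For the lower bounds, fix an integer $K\ge4$ and put $\alpha=20\epsilon$. Write $d_h^b$ for the state distribution of $M_b$ at step $h$.

We construct labelled pairs with labels bounded by one, no reachable defective states, and kernels that agree on the support of $\mu$. They will satisfy
$$\Delta>\frac\alpha{10},\qquad\|\psi_x^1-\psi_x^0\|_\infty\le\frac8K\ \text{ at reachable }x,\qquad\sum_x\max_hd_h^b(x)\le21.\tag{5}$$

Given such a pair, set $\nu(x)=\frac4C\max_{b,h}d_h^b(x)$. These masses sum to at most $168/C\le1$, and we add the remainder to the sink. Lemma A.3 then gives instances with stepwise coverage $C$ that require
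$$n\gtrsim CK^2/\epsilon^2.\tag{6}$$

**Step 1: a common template.** Suppose we have an automaton and finitely many labels $g_t$ with $g_t(q_0)=0$ and $g_t(q_1)=1/5$, together with integers $J_t\ge K$. Let $s_{t,0}$ be the plain state $(0,J_t)$. For $j\in[K]$, create a state $s_{t,j}$ with label $\frac jKg_t$ and clock $J_t+j$.

In $M_b$, this state moves to $s_{t,j-1}$ with probability $1-1/K$. Otherwise it *exits at $j$* to the plain state with clock $J_t+j-1$ and label
$$\chi_{b,t,j}=j(g_t^b-g_t)+\Big(1+\frac{j-1}K\Big)g_t.$$
Equation (2) holds because
$$\Big(1-\frac1K\Big)\frac{j-1}Kg_t+\frac1K\chi_{b,t,j}=\frac jKg_t^b.$$
After $i$ further steps in $M_b$, the label is $q\mapsto\chi_{b,t,j}(qb^i)$.

For $j\in[K]$, add an initial state $o_{t,j}$ with clock $J_t+j+1$ that moves to $s_{t,j}$ in both MDPs. Let $\mu$ be uniform on these states. To label them, pass to the automaton $Q\times\{0,1\}$ with $(q,b)b'=(qb,b')$, whose fixed states are $(q_b,b)$. Replace every existing label $\psi$ by $(q,b)\mapsto\psi(qb)$, and give $o_{t,j}$ the label $(q,b)\mapsto\frac jKg_t(q)$.

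Equation (2) now holds at the old and new states. This operation doubles the automaton, preserves settledness, and does not increase $\|\psi^1-\psi^0\|_\infty$. That quantity is zero at the initial states. We may therefore check the remaining properties on the original automaton. Once no defective state is reachable, (3) gives
$$\Delta=\frac\alpha5\cdot\frac{K+1}{2K}>\frac\alpha{10}.$$

**Step 2: completeness almost everywhere.** Let the automaton be a counter $m\in\{0,\dots,K\}$. It moves up on 1 and down on 0, clipped at the endpoints. Use a single index $t$, with $J_t=K$ and
$$g_t(m)=G(m):=\frac15\sin^2\frac{\pi m}{2K}.$$
The words $0^K$ and $1^K$ act as constant maps, so no defective state is reachable.

Extend $G$ by constants outside $[0,K]$. Its derivative is bounded by $1/(3K)$ and is $K^{-2}$-Lipschitz. Hence the exit label
$$X_{b,j}(m)=j\big(G(mb)-G(m)\big)+\Big(1+\frac{j-1}K\Big)G(m)$$
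is bounded by $3/4$ and is $(2/K)$-Lipschitz. The counters $m0b^i$ and $m1b^i$ differ by at most two. This gives the second condition of (5), both at the states $s_{t,j}$ and after an exit.

At a fixed step, each clock value has probability at most $1/K$. Given the initial state, an exit at a specified $j$ has probability at most $1/K$. The contributions to $\sum_x\max_hd_h^b(x)$ are therefore at most:

- $2$ from the states $o_{t,j}$ and $s_{t,j}$ with $j\ge1$;
- $(K+1)/K\le2$ from $s_{t,0}$ and its descendants;
- $K\cdot2K\cdot K^{-2}=2$ from states after an exit, which are determined by $j$ and the clock;
- $1$ from the sink.

Thus (5) holds with a class of size at most $2K+2$. Taking $K=\lfloor N/2\rfloor-1$ in (6) proves the first lower bound.

**Step 3: pointwise completeness.** The counter is not definite. We multiply $G$ by a slowly varying factor that vanishes unless the counter has recently been reset.

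Let $U=K^2$. The automaton has four coordinates, updated in this order:

- the counter $m$ of Step 2;
- the length $\ell$ of the current run of ones, capped at $K$;
- a timer $w\in\{0,\dots,2U\}$, set to zero if $\ell=K$ and otherwise increased by one, up to its cap;
- a counter $e\in\{0,\dots,2U\}$, moved up if $w<2U$ and down otherwise, with clipping.

The fixed states are $q_0=(0,0,2U,0)$ and $q_1=(K,K,0,2U)$. For $t\in[U]$, set
$$g_t(q)=G(m)\,\phi(e+t),\qquad\phi(y)=\min\{1,\max\{0,y/U-1\}\},\qquad J_t=8U-t.$$
Then $g_t=0$ whenever $e=0$, and $g_t(q_1)=1/5$.

*The pair is settled.* Read a word of length $K+6U\le7U$ from an arbitrary state.

Suppose first that a block $1^K$ of the word ends at some position in $[K,K+4U]$. At that position, $(m,\ell,w)=(K,K,0)$. That step and the next $2U-1$ all move $e$ up, bringing it to $2U$. From then on, the state does not depend on the starting state.

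Otherwise, $w=2U$ at all positions from $K+2U-1$ to $K+4U$, so $e=0$ at position $K+4U$. From then on, $(\ell,w,e)$ does not depend on the starting state. Moreover, $e$ remains zero until a block $1^K$ ends, and such a block also sets $m=K$.

In both cases the final value of $g_t$ is independent of the starting state. Thus $g_t$ is $7U$-settled. Since $J_t\ge7U$, the pair is settled.

*The labels change slowly.* Because $\phi$ is $(1/U)$-Lipschitz,
$$\big|\chi_{b,t,j}(q)-X_{b,j}(m)\phi(e+t)\big|\le\frac K{5U}=\frac1{5K}.$$
In particular, all labels are bounded by one.

Consider the label $i$ steps after an exit in $M_b$. If $b=0$ and $i\ge K$, it is identically zero. Otherwise compare $q0b^i$ and $q1b^i$. Their $m$-coordinates differ by at most two. Their $e$-coordinates differ by at most $2(K+1)\le3K$, since $e$ moves by at most one per letter, and after $K$ ones both copies keep moving up. The values of $\chi_{b,t,j}$ at these two states therefore differ by at most
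$$\frac4K+\frac{3K}U+\frac2{5K}\le\frac8K.$$
At $s_{t,j}$, the corresponding difference is at most $\frac2{3K}+\frac2{5U}$. This proves the second condition of (5).

*Coverage.* At a fixed step, each clock value has probability at most $1/U$, because $t$ is uniform. For $i\ge K$,
$$g_t(q0^i)=0,\qquad g_t(q1^i)=\tfrac15\,\phi\big(e(q1^K)-K+t+i\big).$$
So, at least $K$ steps after an exit at $j$, the label depends on $(t,i)$ only through $t+i$. The clock is $8U+j-1-(t+i)$. The plain state is therefore determined by $j$ and its clock.

The contributions to $\sum_x\max_hd_h^b(x)$ are at most:

- $2$ from the states $o_{t,j}$ and $s_{t,j}$ with $j\ge1$, each of which has probability at most $1/(KU)$;
- $8U/U=8$ from the states $s_{t,0}$ and their descendants, which are determined by the clock;
- $1$ from states $i<K$ steps after an exit, since each of the $K^2U$ triples $(t,j,i)$ has probability at most $1/(K^2U)$;
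- $K\cdot9U/(KU)=9$ from later states after an exit;
- $1$ from the sink.

These sum to $21$, which proves (5). The class has size at most $2(K+1)^2(2U+1)^2\lesssim K^6$. Taking $K$ to be a sufficiently small constant multiple of $N^{1/6}$ in (6) gives $n^\star\gtrsim CN^{1/3}/\epsilon^2$. ∎
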